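# On the Convergence and Stagnation of CROP-Anderson Acceleration: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main convergence theorem of Wan and Międlar asserts that CROP($m$) and CROP-Anderson($m$) converge locally r-linearly for smooth contractions whenever the accumulated mixing weights are bounded. We show that this statement is false. For a quadratic map of $\mathbb R^3$, both methods stagnate at every depth, with convex weights and from points arbitrarily close to the solution. We then give a short proof of a corrected theorem. Under the original assumptions, the asserted bounds hold down to a constant times the square of the initial residual, and this order is sharp. They hold at every step if the weights also satisfy a decay condition, which restarts enforce. We also give a short proof that untruncated CROP and Anderson Acceleration are equivalent, provided the least-squares solutions are unique or are selected by a common nearest-point rule.

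**Key words.** fixed-point iteration, Anderson Acceleration, CROP, local convergence, stagnation

**MSC codes.** 65B05, 65B99, 65H10

## 1. Introduction

Let $g:\mathbb R^n\to\mathbb R^n$ be given. The problem is to find $x$ with

$$x=g(x),\qquad\text{that is,}\qquad f(x):=g(x)-x=0. \tag{1.1}$$

Problems in $\mathbb C^n$ with real mixing coefficients are covered by identifying $\mathbb C^n$ with $\mathbb R^{2n}$.

Anderson Acceleration [1] and the Conjugate Residual algorithm with OPtimal trial vectors (CROP) [4, 11] solve (1.1) by mixing earlier iterates. Anderson Acceleration stores points together with their true residuals. CROP stores the results of earlier mixing steps, so its residuals are only estimates.

The main convergence result of Wan and Międlar [10, Theorem 5.5], recalled as Claim 4.3 below, concerns a smooth contraction with constant $c$. It states that, with bounded weights and a good initial guess, the residuals at step $k$ are at most $\widehat c^{\,k}r$. Here $c<\widehat c<1$ and $r=\|f(x^{(0)})\|$. **This statement is false, so it cannot be proved at its stated strength.** Our aim is to identify what is true and to prove it briefly.

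**Contributions and Outline.**

- We disprove the statement for every depth $m$. Both of its residual bounds fail, and the iterates do not converge to the solution (Theorem 5.1).
- Under the assumptions of [10], we prove the bound $\max\{\widehat c^{\,k}r,\ \gamma r^2\}$ with an explicit constant $\gamma$ (Theorem 4.6(a)). The order $r^2$ is sharp.
- The same induction gives the entire conclusion of [10] under an additional decay condition on the weights (Theorem 4.6(b)). For bounded weights, restarting at steps $1,2,4,8,\dots$ ensures this condition (Corollary 4.8).
- We give a short proof of the equivalence theorem [10, Theorem 3.1], with a rule for resolving ties in the least-squares problem (Theorem 3.1). The proof also covers stagnating steps.

**Previous work.** Toth and Kelley [9] proved local r-linear convergence of Anderson Acceleration with finite depth and bounded coefficients. The argument in [10] is modeled on theirs, as is He's analysis of nonlinear GMRES [6].

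We keep the induction scheme of [9] and use the splitting of the new residual that Chen and Kelley [2] applied to Anderson Acceleration. One-step bounds with a linear term and quadratic remainders appear in [5], and restarted methods are analyzed in [3]. What we add is a bound that tracks the weight of every past iterate, together with the counterexample.

Other failures of Anderson Acceleration are known. Quartz, Liu and De Sterck [8] construct divergent orbits for global contractions. Lerman and Zhang [7] obtain local divergence for certain choices of minimizing weights. Our example is local, has convex weights, and does not depend on the choice of minimizer. We know of no earlier correction of [10, Theorem 5.5].

Section 2 fixes notation and Section 3 treats the equivalence. Section 4 contains the convergence theory and Section 5 the counterexamples. None of the proofs relies on a result from the cited papers.

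## 2. Background

Norms are Euclidean, arithmetic is exact, and no stopping tolerance is imposed. Both methods act on pairs $(x,\varphi)$ consisting of a point and a residual. A pair is *optimal* in an affine space of pairs if it minimizes $\|\varphi\|$ there. The depth satisfies $1\le m\le\infty$, where $m=\infty$ means no truncation.

### 2.1. Anderson Acceleration

Anderson($m$) starts from $x_A^{(0)}$. At step $k\ge0$ it evaluates $f_A^{(k)}=f(x_A^{(k)})$ and finds an optimal pair $(\bar x_A^{(k)},\bar f_A^{(k)})$ in

$$\operatorname{Aff}\big\{(x_A^{(j)},f_A^{(j)}):\ \max\{0,k-m\}\le j\le k\big\}.$$

It then sets $x_A^{(k+1)}=\bar x_A^{(k)}+\bar f_A^{(k)}$.

### 2.2. CROP Algorithm

We omit the subscript $C$ used in [10]. CROP($m$) starts from $\widetilde x^{(0)}=x^{(0)}$. At step $k\ge0$ it evaluates $\widetilde f^{(k)}=f(\widetilde x^{(k)})$, forms $p_k=(\widetilde x^{(k)},\widetilde f^{(k)})$, and finds an optimal pair $q_k=(x^{(k)},f^{(k)})$ in

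$$\mathcal S_k=\operatorname{Aff}\big(\{q_j:\ \max\{0,k-m\}\le j<k\}\cup\{p_k\}\big).$$

It then sets

$$\widetilde x^{(k+1)}=x^{(k)}+f^{(k)}. \tag{2.1}$$

CROP reports $x^{(k)}$ and the *control residual* $f^{(k)}$. CROP-Anderson runs the same recursion and reports $\widetilde x^{(k)}$ and $\widetilde f^{(k)}$.

Substituting each mixing step into the later ones defines the *accumulated weights* $s_j^{(k)}$:

$$x^{(k)}=\sum_{j=0}^k s_j^{(k)}\widetilde x^{(j)},\qquad f^{(k)}=\sum_{j=0}^k s_j^{(k)}\widetilde f^{(j)},\qquad \sum_{j=0}^k s_j^{(k)}=1. \tag{2.2}$$

These sums reach back to $j=0$ even when $m=1$. Since $p_k\in\mathcal S_k$, we also have

$$\|f^{(k)}\|\le\|\widetilde f^{(k)}\|. \tag{2.3}$$

A *restart* at step $k$ discards $q_0,\dots,q_{k-1}$, so that $q_k=p_k$. It needs no extra evaluation of $f$ and preserves (2.1)–(2.3). The variants rCROP and rCROP-Anderson of [10] instead overwrite $f^{(k)}$ with the *real residual* $f(x^{(k)})$ after each mixing step.

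### 2.3. The Least-Squares Problem

The optimal residual is unique, but the optimal pair need not be. The formulas in [10, Section 2.3] presuppose uniqueness. To compare the two methods without that assumption, in Section 3 we let each method select the optimal pair nearest to the pair it selected at the preceding step. This is well defined because the optimal pairs form an affine space, and it has no effect when the solution is unique. Sections 4 and 5 allow any choice of minimizer.

## 3. Anderson Acceleration vs CROP Method

**Theorem 3.1.** *Let $m=\infty$ and $x_A^{(0)}=x^{(0)}$, and resolve any ties as in Section 2.3. Then, for all $k\ge0$,*

$$(x_A^{(k)},f_A^{(k)})=(\widetilde x^{(k)},\widetilde f^{(k)})\qquad\text{and}\qquad(\bar x_A^{(k)},\bar f_A^{(k)})=(x^{(k)},f^{(k)}).$$

*Proof.* We first show that $p_k\in\mathcal S_{k+1}$. If $p_k$ has a nonzero coefficient in $q_k$, as it does for $k=0$, then solving for it gives $p_k\in\operatorname{Aff}\{q_0,\dots,q_k\}\subseteq\mathcal S_{k+1}$. Otherwise $q_k\in\operatorname{Aff}\{q_0,\dots,q_{k-1}\}\subseteq\mathcal S_{k-1}$, so $q_{k-1}$ is still optimal in $\mathcal S_k$. Then $q_k=q_{k-1}$, and $p_k=p_{k+1}\in\mathcal S_{k+1}$.

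Since $q_0,\dots,q_k\in\mathcal S_k$, it follows that $\mathcal S_{k+1}=\operatorname{Aff}(\mathcal S_k\cup\{p_{k+1}\})$. Hence $\mathcal S_k=\operatorname{Aff}\{p_0,\dots,p_k\}$ for all $k$, and the pairs $p_k,q_k$ obey the recursion that defines Anderson Acceleration. ∎

## 4. Convergence Theory for CROP Algorithm

Define the *defect* $d^{(k)}=f(x^{(k)})-f^{(k)}$, the difference between the real and control residuals. From (2.1) and $f(x)=g(x)-x$ we obtain

$$\widetilde f^{(k+1)}=g(x^{(k)}+f^{(k)})-g(x^{(k)})+d^{(k)}. \tag{4.1}$$

This is the splitting of [2] in CROP notation. The difference of the two values of $g$ is controlled by contractivity, so only the defect needs an estimate.

### 4.1. Convergence for Linear Problems

Let $f(x)=b-Ax$ with $\|I-A\|=c<1$. Then $d^{(k)}=0$ by (2.2). Hence (2.3) and (4.1) give

$$\|f^{(k+1)}\|\le\|\widetilde f^{(k+1)}\|\le c\|f^{(k)}\|.$$

This is the q-linear convergence stated in [10, Theorem 5.1], which our counterexample does not affect.

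### 4.2. Convergence for Nonlinear Problems

We use the two assumptions of [10].

**Assumption 4.1.** The map $g$ has a fixed point $x^*$. On the open ball $\mathcal B$ of radius $\widehat\rho$ about $x^*$, it is differentiable and Lipschitz with constant $c\in(0,1)$, and $f'$ is Lipschitz with constant $L$.

**Assumption 4.2.** For all $k$, $\ \sum_{j=0}^k|s_j^{(k)}|\le M$.

As in the proof in [10], $M$ is a single constant, fixed before the initial guess is chosen. Necessarily $M\ge1$. Assumption 4.1 and the triangle inequality give

$$(1-c)\|y-x^*\|\le\|f(y)\|\le(1+c)\|y-x^*\|,\qquad y\in\mathcal B. \tag{4.2}$$

From now on, fix $\widehat c\in(c,1)$ and write

$$r=\|f(x^{(0)})\|,\qquad \gamma=\frac{LM^2}{(1-c)^2(\widehat c-c)}.$$

**Claim 4.3** ([10, Theorem 5.5]; disproved in Section 5). *Under Assumptions 4.1 and 4.2, if $x^{(0)}$ is close enough to $x^*$, then*

$$\|f^{(k)}\|\le\widehat c^{\,k}r\quad\text{and}\quad\|\widetilde f^{(k)}\|\le\widehat c^{\,k}r\qquad\text{for all }k, \tag{4.3}$$

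*and CROP($m$) and CROP-Anderson($m$) converge r-linearly with factor at most $\widehat c$.*

**Remark 4.4.** The argument in [10] begins by choosing a radius $\rho>0$ with

$$\frac{2(1-c)c\,\widehat c^{\,k}+ML\rho}{2(1-c)-L\rho}\le\widehat c^{\,k+1}.$$

For $L>0$ and small $\rho$, the left side has a positive limit as $k\to\infty$, while the right side tends to zero. Thus no single radius serves all $k$.

The corrected theorem needs one estimate, which says that $f$ preserves affine combinations up to second order.

**Lemma 4.5.** *Let Assumption 4.1 hold. Take finitely many $y_j\in\mathcal B$ with $M\|f(y_j)\|<(1-c)\widehat\rho$, and real weights with $\sum s_j=1$ and $\sum|s_j|\le M$. Put $x=\sum s_jy_j$ and $\varphi=\sum s_jf(y_j)$. Then $x$ and $x+\varphi$ lie in $\mathcal B$, and*

$$\|f(x)-\varphi\|\le\frac{LM}{(1-c)^2}\sum_j|s_j|\,\|f(y_j)\|^2.$$

*Proof.* Translate so that $x^*=0$. By (4.2), $\|g(y_j)\|\le\|y_j\|<\widehat\rho/M$. Therefore $x$ and $x+\varphi=\sum s_jg(y_j)$ lie in $\mathcal B$.

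On $\mathcal B$ we have the Taylor bound $\|f(y)-f'(0)y\|\le\frac L2\|y\|^2$. The linear terms cancel in $f(x)-\varphi$, so

$$\|f(x)-\varphi\|\le\frac L2\Big(\|x\|^2+\sum_j|s_j|\,\|y_j\|^2\Big)\le LM\sum_j|s_j|\,\|y_j\|^2.$$

The last step uses $M\ge1$ and the Cauchy–Schwarz bound $\|x\|^2\le M\sum|s_j|\,\|y_j\|^2$. Now apply (4.2). ∎

**Theorem 4.6.** *Let Assumptions 4.1 and 4.2 hold for CROP($m$), $1\le m\le\infty$, or for any other iteration satisfying (2.1)–(2.3) with $\widetilde f^{(k)}=f(\widetilde x^{(k)})$. Let $x^{(0)}\in\mathcal B$ be so close to $x^*$ that $Mr<(1-c)\widehat\rho$ and $\gamma r\le1$. Then, for all $k\ge0$,*

$$\|f^{(k)}\|\le\|\widetilde f^{(k)}\|\le b_kr,\qquad \|\widetilde x^{(k)}-x^*\|\le\frac{b_kr}{1-c},\qquad \|x^{(k)}-x^*\|\le\frac{2b_kr}{1-c},$$

*where $b_k$ may be chosen as follows.*

*(a) With no further assumption, $b_k=\max\{\widehat c^{\,k},\gamma r\}$.*

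*(b) If, in addition,*

$$\sum_{j=0}^k|s_j^{(k)}|\,\widehat c^{\,2j}\le M\widehat c^{\,k}\qquad\text{for all }k, \tag{4.4}$$

*then $b_k=\widehat c^{\,k}$. In this case the entire conclusion of Claim 4.3 holds.*

*Proof.* In both cases $b_0=1$, $\ \widehat c\,b_k\le b_{k+1}\le1$, and

$$\gamma r\sum_{j=0}^k|s_j^{(k)}|\,b_j^2\le Mb_k.$$

Indeed, in case (a) the sum is at most $M$ and $\gamma r\le b_k$. In case (b) the sum is at most $Mb_k$ and $\gamma r\le1$.

Suppose that $\widetilde x^{(j)}\in\mathcal B$ and $\|\widetilde f^{(j)}\|\le b_jr$ for all $j\le k$, as is true for $k=0$. By (2.2) and Lemma 4.5, the points $x^{(k)}$ and $\widetilde x^{(k+1)}$ lie in $\mathcal B$, and

$$\|d^{(k)}\|\le\frac{LMr^2}{(1-c)^2}\sum_{j=0}^k|s_j^{(k)}|\,b_j^2\le(\widehat c-c)\,b_kr.$$

Then (4.1) and (2.3) give

$$\|\widetilde f^{(k+1)}\|\le c\,b_kr+(\widehat c-c)\,b_kr\le b_{k+1}r,$$

which closes the induction. The error bounds follow from (4.2) and $\|f(x^{(k)})\|\le\|f^{(k)}\|+\|d^{(k)}\|\le2b_kr$. ∎

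Unlike the argument in [10], this proof never expands $f$ at the new iterate $\widetilde x^{(k+1)}$. It therefore needs no auxiliary radius, no commutation of Jacobians, and no absorption of a remainder into the left-hand side.

**Remark 4.7.** Part (a) gives the inequalities in (4.3) whenever $\widehat c^{\,k}\ge\gamma r$. In particular, they hold for any prescribed finite number of steps once $x^{(0)}$ is close enough to $x^*$.

For them to hold at all steps, the defect must decay. If the iterates lie in $\mathcal B$, then (4.1) and (4.3) force $\|d^{(k)}\|\le(\widehat c+c)\widehat c^{\,k}r$. Condition (4.4) is a sufficient condition for such decay, and the next result shows how to enforce it.

**Corollary 4.8.** *Fix an integer $\ell\ge1$. Run CROP($m$), $1\le m\le\infty$, with restarts either at all multiples of $\ell$ or only at steps $\ell,2\ell,4\ell,8\ell,\dots$. If Assumptions 4.1 and 4.2 hold for the restarted iteration and $x^{(0)}$ is close enough to $x^*$, then the conclusion of Claim 4.3 holds for that iteration.*

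*Proof.* Under either schedule, $s_j^{(k)}\ne0$ implies $2j\ge k-\ell$. Hence (4.4) holds with $M\widehat c^{\,-\ell}$ in place of $M$. Apply Theorem 4.6(b) with this constant. ∎

Anderson($\ell$) also satisfies (2.1)–(2.3), with weights supported on $j\ge\max\{0,k-\ell\}$. The same reasoning thus recovers the residual bound of Toth and Kelley [9].

Using real residuals is another remedy. The method rCROP($m$) coincides with NGMRES($m-1$) of [6], so the following result is essentially He's [6, Theorem 1]. Lemma 4.5 shortens its proof.

**Corollary 4.9.** *Let Assumption 4.1 hold and let $m<\infty$. Suppose that the mixing coefficients of rCROP($m$) have absolute sum at most $M$ at each step. If $x^{(0)}\in\mathcal B$, $Mr<(1-c)\widehat\rho$ and $\gamma r\le\widehat c^{\,m-1}$, then rCROP($m$) and rCROP-Anderson($m$) remain in $\mathcal B$ and satisfy (4.3).*

*Proof.* Suppose that $x^{(j)}\in\mathcal B$ and $\|f(x^{(j)})\|\le\widehat c^{\,j}r$ for $j\le k$. Since $d^{(k)}=0$, we have $\widetilde x^{(k+1)}=g(x^{(k)})\in\mathcal B$, and (4.1) gives $\|\widetilde f^{(k+1)}\|\le c\,\widehat c^{\,k}r$. The optimal mixed residual at step $k+1$ is no larger.

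Each point mixed at that step has residual norm at most $r$ and squared residual norm at most $\widehat c^{\,k+1-m}r^2$. Lemma 4.5 now gives $x^{(k+1)}\in\mathcal B$ and

$$\|f(x^{(k+1)})\|\le c\,\widehat c^{\,k}r+(\widehat c-c)\,\gamma\,\widehat c^{\,k+1-m}r^2\le\widehat c^{\,k+1}r.\qquad ∎$$

## 5. Examples

### 5.1. Stagnation at Every Depth

The first example places all computed residuals in one plane that misses the origin. No affine mixing can then reduce the residual below the distance from that plane to the origin.

**Theorem 5.1.** *The map*

$$g(u,v,w)=\Big(-\frac u2,\ \ u^2,\ \ 3u^2+\frac v2\Big)$$

*satisfies Assumption 4.1 with $x^*=0$, $\widehat\rho=1/28$, $c=3/4$ and $L=7$. Let $t\ne0$ and $x^{(0)}=(2t,-2t^2,17t^2)$. For every $1\le m\le\infty$, every choice of minimizing coefficients, and all $k\ge1$, CROP($m$) gives*

$$x^{(k)}=(0,2t^2,13t^2),\qquad f^{(k)}=(0,0,-6t^2),\qquad \widetilde f^{(k+1)}=(0,-2t^2,-6t^2),$$

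*and $\sum_j|s_j^{(k)}|=1$. Consequently, Claim 4.3 is false for every $m$.*

*Proof.* The derivative $g'(0)$ maps $(u,v,w)$ to $(-u/2,0,v/2)$, so it has norm $1/2$. The only nonconstant entries of $g'$ are $2u$ and $6u$, both in the first column. Thus $g'$ and $f'$ are Lipschitz with constant $\sqrt{40}<7$, and $\|g'\|\le\frac12+\frac7{28}=\frac34$ on $\mathcal B$.

Direct substitution gives

$$f^{(0)}=(-3t,\,6t^2,\,-6t^2),\qquad \widetilde x^{(1)}=(-t,\,4t^2,\,11t^2),\qquad \widetilde f^{(1)}=(\tfrac32t,\,-3t^2,\,-6t^2).$$

The two residuals are distinct and lie in the plane $H=\{w=-6t^2\}$. The unique point of least norm in $H$ is

$$(0,0,-6t^2)=\tfrac13f^{(0)}+\tfrac23\widetilde f^{(1)}.$$

The first mixing coefficients are therefore $(\frac13,\frac23)$, which gives the stated $x^{(1)}$ and $f^{(1)}$. Next,

$$\widetilde x^{(2)}=(0,\,2t^2,\,7t^2),\qquad \widetilde f^{(2)}=(0,\,-2t^2,\,-6t^2)\in H.$$

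The vectors $f^{(0)},f^{(1)},\widetilde f^{(2)}$ are affinely independent, because their first two coordinates are $(-3t,6t^2)$, $(0,0)$ and $(0,-2t^2)$.

Let $k\ge2$, and suppose that $q_1,\dots,q_{k-1}$ all equal $q_1$ and have weights $(\frac13,\frac23,0,\dots)$. Then $p_k=p_2$. Step $k$ mixes $p_k$, one or more copies of $q_1$, and possibly $q_0$. All their residuals lie in $H$, so the optimal residual is $f^{(1)}$. By affine independence, every minimizer gives coefficient zero to $p_k$ and to $q_0$. Hence $q_k=q_1$ with the same weights, and the formulas follow by induction.

Assumption 4.2 therefore holds with $M=1$ for every $t\ne0$, and $x^{(0)}\to x^*$ as $t\to0$. Yet both residual sequences are eventually constant and nonzero. Both inequalities in (4.3) fail for large $k$, and neither sequence of iterates tends to $x^*$. ∎

The control residual never vanishes in this example, so excluding breakdown does not restore the claim. A tighter bound on the weights does not restore it either, since $M=1$ is the least possible value. By Theorem 3.1, untruncated Anderson Acceleration stagnates on the same example.

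The example also shows that Theorem 4.6(a) is sharp in order. Here $r^2=9t^2(1+8t^2)$, so

$$\|f^{(k)}\|=\frac{2r^2}{3(1+8t^2)}\qquad\text{for all }k\ge1.$$

Thus the term $\gamma r^2$ in the bound $b_kr$ cannot be replaced by any quantity that is $o(r^2)$.

### 5.2. Failure from Every Nearby Initial Guess

Theorem 5.1 uses a curve of initial guesses. At depth one, failure can occur throughout a punctured neighborhood of the solution.

**Example 5.2.** Let $g(x)=-x/2+x^2$, which satisfies Assumption 4.1 on $|x|<1/8$ with $c=3/4$ and $L=2$. Take $m=1$ and $0<|x^{(0)}|<1/8$.

The points $x^{(0)}$ and $\widetilde x^{(1)}$ have opposite signs, and so do their residuals. Hence $f^{(1)}=0$, with both mixing coefficients in $(0,1)$. Strict convexity of $f$ gives $f(x^{(1)})<0$. Every later step mixes the residuals $0$ and $f(x^{(1)})$, and so keeps $q_1$. Therefore Assumption 4.2 holds with $M=1$, while $\widetilde f^{(k)}=f(x^{(1)})\ne0$ for all $k\ge2$.

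This is the kind of breakdown observed numerically in [10]. It already contradicts the CROP-Anderson inequality in (4.3).

## 6. Conclusions

Truncating CROP limits its storage, but the nonlinear errors of the earliest steps remain in its control residuals. For a smooth contraction, bounded weights and a good initial guess, the residuals obey a geometric bound down to order $r^2$, and the method can stagnate there. Under the same assumptions, decay of the old weights, as produced by restarts, restores r-linear convergence. Both bounds follow from identity (4.1) and one Taylor estimate.
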